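# A Perron–Frobenius Theorem for Rectified Layers with Rotationally-Invariant Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The collapse of angles in a deep random ReLU network has been compared to power iteration. We take the comparison literally and ask which directions a random ReLU layer of width $n$ maps to themselves. For Gaussian weights, the expected number of such eigenvectors has order $\sqrt n$, and their eigenvalues are spread uniformly over an interval. We show that a typical layer behaves quite differently. For all rotationally-invariant weight distributions with slightly more than two moments, the entire rectified spectrum shrinks to one point and all eigenvectors shrink to one direction, at polynomial rates. The point is $1$ exactly at the usual ReLU initialization. With slightly more than four moments, all eigenvalues share a single Gaussian fluctuation, whose variance depends only on the kurtosis of the weights. After $j$ applications of the layer, for $j$ up to a power of $n$, an input makes an angle asymptotic to $3\pi/j$ with every eigenvector. Nevertheless, for Gaussian weights the probability that this iteration converges tends to $0$.

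## 1. Introduction

Much of what is known about neural networks at initialization comes from their equivalent kernels. For Rectified Linear Units (ReLUs) and Gaussian weights, this is the Arc-Cosine Kernel (Cho & Saul, 2009). Tsuchida, Roosta-Khorasani & Gallagher (2018) proved that every rotationally-invariant weight distribution of finite variance gives the same normalized kernel, and that composing it drives the angle between any two inputs to $0$. To explain this, they pointed to a linear network with the same matrix in every layer. Such a network performs power iteration, and its inputs align with a dominant eigenvector.

The analogy suggests a question that the kernel does not answer. Does a random *rectified* layer have a distinguished eigenvector, and does iterating the layer find it? Perron–Frobenius theory does not apply, because half of the weights are negative. Kernel calculations do not apply directly either. They concern inputs chosen independently of the weights, whereas an eigenvector depends on the weights and may have any of $2^n-1$ activation patterns.

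In this work, we locate all eigenpairs at once, for rotationally-invariant weights. Asymptotically there is one eigenvalue and one eigenvector, and the eigenvalue obeys a Central Limit Theorem (Theorem 3). For Gaussian weights the number of eigenpairs is bounded in probability, although its mean diverges (Corollary 7). Power iteration approaches the eigenvectors at the rate suggested by the kernel (Theorem 8). For Gaussian weights, with high probability it never settles on one (Theorem 9).

## 2. Preliminaries

Let $\sigma(t)=\max(t,0)$ act coordinatewise, and let $W$ be an $n\times n$ matrix with rows $w_i$. Biases are $0$, and $\|\cdot\|$ is the Euclidean norm. The layer acts on directions by
$$F(u)=\sigma(Wu)/\|\sigma(Wu)\|,$$
with $F(u)=0$ if the numerator vanishes. An *eigenpair* of the layer is a real number $\lambda$ and a unit vector $h\ge0$ such that
$$Wh\le\lambda h\quad\text{coordinatewise, with equality wherever }h_i>0. \tag{1}$$
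This implies $\sigma(Wh)=\sigma(\lambda)h$, and for $\lambda>0$ it is equivalent to $\sigma(Wh)=\lambda h$. The numbers $\lambda$ are the Pareto eigenvalues of $-W$ with their signs reversed (Seeger, 1999). Write $\mathcal E$ for the set of eigenpairs and $N$ for its cardinality.

The set $\mathcal E$ is never empty. If $\mu$ exceeds the operator norm of $W$, then $h\cdot\sigma((W+\mu)h)>0$ for all nonzero $h\ge0$. Brouwer's theorem on the simplex therefore gives a solution of $\sigma((W+\mu)h)=\lambda'h$ with $\lambda'>0$, and (1) holds with $\lambda=\lambda'-\mu$.

Suppose the rows are rotationally invariant with $\mathbb E[W_{ij}^2]=2/n$, the initialization of He et al. (2015). Proposition 1 of Tsuchida et al. (2018) states that for fixed unit vectors $u,v$ at angle $\theta$,
$$\mathbb E[\sigma(Wu)\cdot\sigma(Wv)]=\cos\Psi(\theta):=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}. \tag{2}$$
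The map $\Psi$ is continuous and increasing, and its iterates satisfy $\Psi^j(\theta)\sim3\pi/j$ for $\theta>0$ (Hayou et al., 2019).

Networks that reuse one Gaussian matrix can be analyzed by conditioning on earlier matrix-vector products (Bayati & Montanari, 2011; Bolthausen, 2014; Yang, 2019), even for a growing number of steps (Li & Wei, 2022). This describes a given trajectory, but says nothing about eigenvectors that the trajectory might miss. Fixed points of weight-tied layers have been studied under a contraction assumption (Ling et al., 2023), under a freeness assumption (Agarwala & Schoenholz, 2022), and for nonnegative weights (Piotrowski et al., 2021). Bungert et al. (2020) study nonlinear power methods for neural networks.

Other work concerns counting. The number of Pareto eigenvalues can be exponential in $n$ (Seeger & Vicente-Pérez, 2011). For a symmetric Gaussian matrix, the largest $\lambda$ in (1) is the value of non-negative PCA, found by Montanari & Richard (2016). The Kac–Rice formula gives mean numbers of equilibria of random systems (Wainrib & Touboul, 2013; Fyodorov & Khoruzhenko, 2016). Ros et al. (2023) use the replica method to argue that mean and typical numbers differ in a Lotka–Volterra model. To our knowledge, the typical location of the whole set $\mathcal E$ has not been determined, even for Gaussian weights.

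We condition on a solution and show that an iteration started elsewhere approaches it. This strategy appears in Huang's (2024) work on the Ising perceptron. Here it has to work for non-Gaussian weights, for polynomially many steps of a map that barely contracts, and for solutions whose coordinate distribution is unknown. Propositions 5 and 6 deal with these three points.

## 3. Eigenpairs of Wide Rectified Layers

### 3.1. Mean Spectrum for Sign-Invariant Weights

Let $W_I$ be the principal submatrix indexed by $I$, and let $I(h)$ be the support of $h$. On average, the rectified problem reduces to a linear one.

**Proposition 1.** *Suppose $W$ has a probability density function (PDF), and $SWS$ has the same law as $W$ for every diagonal matrix $S$ of signs. Let $I$ be an independent, uniformly random subset of $\{1,\dots,n\}$. For every measurable $\phi\ge0$,*
$$\mathbb E\sum_{(\lambda,h)\in\mathcal E}\phi\big(\lambda,\operatorname{spec}W_{I(h)}\big)=2\,\mathbb E\sum_{\lambda\in\mathbb R\cap\operatorname{spec}W_I}\phi\big(\lambda,\operatorname{spec}W_I\big).$$
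*In particular, $\mathbb E[N]\le n$.*

Appendix A contains the proof. It is a sign-flipping argument of a familiar kind (Wendel, 1962; Hanin & Nica, 2020).

### 3.2. Asymptotic Spectrum

**Hypothesis 2.** *The rows of $W$ are IID with a rotationally-invariant PDF, which may depend on $n$. They satisfy $\mathbb E\|w_i\|^2=2$ and $\sup_n\mathbb E\|w_i\|^r<\infty$ for some $r\in(2,6]$.*

Put $\beta=\frac12-\frac1r$, and let $\kappa=\mathbb E[W_{ij}^4]/\mathbb E[W_{ij}^2]^2$ be the kurtosis of a weight. We use $O_P$ and $o_P$ for bounds in probability as $n\to\infty$.

**Theorem 3.** *Assume Hypothesis 2.*

*(a) With maxima taken over all $(\lambda,h),(\lambda',h')\in\mathcal E$,*
$$\max\|h-h'\|=O_P(n^{-\beta}),\qquad\max|\lambda-\lambda'|=O_P(n^{-2\beta}),\qquad\max|\lambda-1|=o_P(1).$$

*(b) If $r>4$, then for every measurable choice of an eigenvalue $\lambda$,*
$$\sqrt{\frac{4n}{2\kappa-1}}\,(\lambda-1)\xrightarrow{D}\mathcal N(0,1).$$

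*Proof.* We use three propositions. The first says that every eigenvector overlaps with the vector $u_0=n^{-1/2}(1,\dots,1)^T$.

**Proposition 4.** *For each $\delta>0$ there is $c_0\in(0,1)$ such that, with probability at least $1-\delta$, every eigenvector satisfies $h\cdot u_0\ge c_0$.*

This is proved in Appendix B.

Next write $W=n^{-1/2}RG$, where $R$ is diagonal with entries $R_i=\|w_i\|$. The rows of $G$ are independent of $R$ and uniform on the sphere of radius $\sqrt n$. Call vectors $q_1,\dots,q_d$ *adaptive* if each $q_k$ is a measurable function of $R,Gq_1,\dots,Gq_{k-1}$.

Given an eigenvector $h$, apply Gram–Schmidt to $h,q_1,\dots,q_d$ to obtain $h,v_1,\dots,v_d$. Whenever Gram–Schmidt meets a dependent vector, a new direction is supplied by a fixed measurable rule. Set
$$z=Gh,\qquad\Xi=(Gv_1,\dots,Gv_d).$$
Let $P_z$ be the law of an $n\times d$ matrix with independent rows, where row $i$ consists of $d$ coordinates of a uniform point on the sphere of radius $(n-z_i^2)^{1/2}$ in $\mathbb R^{n-1}$. If $h$ were independent of $W$, this would be the law of $\Xi$ given $z$. The second proposition bounds the cost of treating an eigenvector in this way.

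**Proposition 5.** *There is an absolute constant $C_0$ with the following property. Let $n\ge6$, and let $q_1,\dots,q_d$ be adaptive with $d\le n/2$. If $B(R,z)$ is a measurable family of sets with $P_z(B(R,z))\le\varepsilon$ for all $R,z$, then*
$$\mathbb P\big[\Xi\in B(R,z)\text{ for some eigenvector }h\big]\le n\sqrt{C_0^d\,\varepsilon}.$$

This is proved in Appendix C. Conditioning on an eigenvector reweights the matrix by a determinant, and a determinant is affine along rank-one directions, so each product $Gv_k$ costs only a constant factor.

The third proposition describes one step of the iteration. Fix a deterministic unit vector $x$, which will be needed in Section 5, and put
$$\eta=n^{-\beta},\qquad T=\lfloor n^\beta\rfloor,\qquad u_j=F^j(u_0),\qquad x_j=F^j(x),\qquad\Sigma=\frac1{2n}\sum_iR_i^2.$$
The weak law of large numbers gives $\Sigma=1+o_P(1)$. Let $V$ be the span of the adaptive sequence $u_0,\dots,u_T,x_0,\dots,x_T$. The Arc-Cosine Kernel enters through
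$$Q(\theta)=\frac{\cos\theta\,(\cos\Psi(\theta)-\cos\theta)}{\sin^2\theta}=\frac{\theta}{3\pi}+O(\theta^3), \tag{3}$$
which is positive on $(0,\pi/2)$.

**Proposition 6.** *Fix $\delta>0$ and $c_0\in(0,1)$. There is a constant $C$, and for each $\varepsilon>0$ a constant $M\ge1$, such that the following holds with probability at least $1-\delta$ for large $n$. For every $(\lambda,h)\in\mathcal E$ and every unit $u\in V$ with $u\cdot h\ge c_0$, put*
$$\theta=\angle(u,h),\qquad s=\sin\theta,\qquad s'=\sin\angle(F(u),h).$$
*Then:*

*(i) $\lambda>0$, $\ \big|\|\sigma(Wu)\|^2-\Sigma\big|\le C\eta$, and $\big|\lambda^2-\|\sigma(Wu)\|^2\big|\le C(s^2+\eta^2)$.*

*(ii) $s'\le s+C\eta(s+\eta)$.*

*(iii) If $s\ge M\eta$, then $-\varepsilon s-Cs^2\le(s'/s)^2-1+2Q(\theta)\le\varepsilon s$.*

This is proved in Appendix D.

We now work on the events of Propositions 4 and 6. By (3), there is $b>0$ with $Q(\theta)\ge2b\sin\theta$ whenever $\cos\theta\ge c_0$. Take $\varepsilon=2b$. If $s\ge M\eta$, then (iii) gives $s'\le s(1-bs)$, and hence $1/s'\ge1/s+b$. If $s<M\eta$, then (ii) gives $s'\le2M\eta$ for large $n$.

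Apply this along $u_0,u_1,\dots$. These vectors and $h$ are nonnegative, so in both cases the condition $u_j\cdot h\ge c_0$ passes to the next step. By induction, $\sin\angle(u_j,h)\le\max\{1/(bj),2M\eta\}$. Thus there is $C_1=C_1(\delta)$ such that
$$\|u_j-h\|\le C_1/j\qquad\text{for all }1\le j\le T\text{ and all eigenvectors }h. \tag{4}$$
Taking $j=T$ shows that all eigenvectors are within $O(\eta)$ of the same vector $u_T$. By (i), all eigenvalues are positive, and their squares are within $O(\eta^2)$ of the same number $\|\sigma(Wu_T)\|^2=1+o_P(1)$. Since $\delta$ is arbitrary, (a) follows. Part (b) is deduced from (4) in Appendix E. ∎

## 4. Two Families of Weight Distributions

Consider first the multivariate t-distribution with $\nu>2$ degrees of freedom, scaled to have coordinate variance $2/n$. Hypothesis 2 holds for every $r\in(2,6]$ with $r<\nu$, so the spectrum collapses whenever the variance is finite. For $\nu>4$ the kurtosis is $3(\nu-2)/(\nu-4)$, and
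$$\sqrt n\,(\lambda-1)\xrightarrow{D}\mathcal N\Big(0,\frac{5\nu-8}{4\nu-16}\Big).$$

Consider next IID $\mathcal N(0,2/n)$ weights. The eigenvectors agree to within $O_P(n^{-1/3})$, the eigenvalues agree to within $O_P(n^{-2/3})$, and the limiting variance is $5/4$. In this case we can compare the typical spectrum with the mean.

**Corollary 7.** *For Gaussian weights and $-1\le a<b\le1$, the expected number of eigenpairs with $\lambda\in[a,b]$ is asymptotic to $(b-a)\sqrt{n/\pi}$. However, if $b<1$, the probability that there is such an eigenpair tends to $0$. Moreover, $N=O_P(1)$ and*
$$\liminf_{n\to\infty}\mathbb P[N=1]\ge0.44.$$

*Proof.* Let $\chi_k$ denote a chi variable with $k$ degrees of freedom and PDF $f_k$. Edelman et al. (1994) showed that the mean density of real eigenvalues of a $k\times k$ standard Gaussian matrix, for $k\ge2$ and at the points $\pm t$, is
$$\frac1{\sqrt{2\pi}}\,\mathbb P[\chi_{2k-2}>\sqrt2\,t]+\frac12f_k(t)\,\mathbb P[\chi_{k-1}<t],\qquad t\ge0. \tag{5}$$
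This is bounded by an absolute constant. It tends to $(2\pi)^{-1/2}$ when $k\to\infty$ and $t/\sqrt k$ stays below a number less than $1$.

Apply Proposition 1 with $t=|\lambda|\sqrt{n/2}$ and $k=|I|$, which is binomial with parameters $n$ and $1/2$. This gives the first claim, and Theorem 3(a) gives the second. It also shows that the expected number of eigenpairs with $|\lambda-1|\le A/\sqrt n$ is $O(A)$. By Theorem 3(b), this window contains the whole spectrum with probability close to $1$ when $A$ is large. Hence $N=O_P(1)$.

Let $N_+$ count the eigenpairs with $\lambda>1$. Integrating (5), with the chi variables independent given $k$, yields
$$\mathbb E[N_+]=\sqrt{\tfrac2\pi}\;\mathbb E\,\sigma\Big(\tfrac{\chi_{2k-2}}{\sqrt2}-\sqrt{\tfrac n2}\Big)+\mathbb P\Big[\chi_k>\max\big(\sqrt{\tfrac n2},\chi_{k-1}\big)\Big]+o(1).$$
The variables $\sqrt k-\sqrt{n/2}$, $\ \chi_k-\sqrt k$ and $\chi_{2k-2}/\sqrt2-\sqrt k$ are bounded in $L^2$. They converge to independent centered Gaussians with variances $1/8$, $1/2$ and $1/4$. The variable $\chi_{k-1}-\sqrt k$ behaves as an independent copy of the second. Therefore
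$$\mathbb E[N_+]\to\frac{\sqrt{3/8}}\pi+\frac14+\frac{\arcsin\sqrt{2/5}}{2\pi}<0.56.$$
The event $H$ that all eigenvalues exceed $1$ has probability tending to $1/2$. Taking expectations in $N_+\ge2\cdot\mathbf 1_H-\mathbf 1_{\{N=1\}}$ proves the last claim. ∎

## 5. Implications for Practical Networks

### 5.1. Power Iteration in Deep Networks

A deep network with the same matrix in every layer computes $F^j(x)$, up to scale. For a polynomial range of depths, the power iteration picture is accurate.

**Theorem 8.** *Assume Hypothesis 2, and let $x$ be any deterministic unit vector. If $j\to\infty$ and $j=o(n^\beta)$, then*
$$\max_{(\lambda,h)\in\mathcal E}\big|\,j\,\angle(F^j(x),h)-3\pi\big|=o_P(1).$$

*Proof.* Fix $\delta>0$ and $\varepsilon\in(0,1/(3\pi))$, and work on the events used for (4). By (3) and Proposition 6(iii), there are constants $s_*>0$ and $M$ such that
$$\Big|\frac1{s'}-\frac1s-\frac1{3\pi}\Big|\le\varepsilon\qquad\text{whenever }M\eta\le s\le s_*. \tag{6}$$
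We may assume $s_*^2\le1-c_0^2$.

At any fixed depth, angles between iterates evolve by $\Psi$ up to $o_P(1)$, by (8) in Appendix D. Together with (4), this gives $\angle(x_J,h)\le\Psi^J(\pi)+2C_1/J+o_P(1)$. Fix $J$ large enough that this is below $s_*$ with probability tending to $1$.

We also need a lower bound at depth $J$. The variable $x\cdot\sigma(Wx)$ has mean at most $\sqrt n\,\mathbb E\sigma(W_{11})\le1/\sqrt2$ and variance at most $1/n$. Thus $\angle(x_0,x_1)\ge\pi/4-o_P(1)$, and so $\angle(x_J,x_{J+1})\ge\Psi^J(\pi/4)-o_P(1)$. Proposition 6(ii) and the triangle inequality now give $\angle(x_J,h)\ge\Psi^J(\pi/4)/3$ for all $h$, with probability tending to $1$.

Hence $1/s$ is bounded by a constant at depth $J$. While (6) applies, $1/s$ increases by a positive amount less than $1$ at each step. So (6) continues to apply up to depth $j=o(1/\eta)$. Summing it and letting $\varepsilon,\delta\to0$ proves the theorem. ∎

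At infinite depth, the picture fails.

**Theorem 9.** *Under the conditions of Proposition 1, for every fixed $x\ne0$,*
$$\mathbb P\big[F^j(x)\text{ converges to a unit vector as }j\to\infty\big]\le2\,\mathbb P\big[W_I\text{ has a positive eigenvalue of maximal modulus}\big].$$
*For Gaussian weights, the right side tends to $0$ as $n\to\infty$.*

*Proof.* Suppose $x_j\to h$. Then $\sigma(Wh)=\lambda h$ for some $\lambda\ge0$. If $h_i>0$, then $(Wx_j)_i>0$ for large $j$, so $(Wh)_i\ge0$. Thus (1) holds. Almost surely all principal submatrices are invertible, so $\lambda>0$.

By Appendix A, almost surely $(Wh)_i<0$ outside $I(h)$. The activation pattern of $x_j$ is therefore eventually $I(h)$, and from then on the iteration is linear power iteration for $W_{I(h)}$.

At such a time, $x_j$ is proportional to $D_jW\cdots D_1Wx$ for some nonzero diagonal $0$–$1$ matrices $D_l$. For fixed $D_l$, this is a nonzero vector of polynomials in $W$. To see this, take all rows of $W$ equal to one positive vector that is not orthogonal to $x$. There are countably many choices of the $D_l$, so Lemma 10 in Appendix A shows that almost surely $x_j$ has a nonzero component along every eigenvector of $W_{I(h)}$. Convergence to $h$ then forces $\lambda$ to have maximal modulus. Proposition 1 bounds the expected number of such eigenpairs, which proves the inequality.

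For a $k\times k$ standard Gaussian matrix, (5) shows that all real eigenvalues are at most $\sqrt k+O_P(1)$. The spectral radius is $\sqrt k+(\frac12+o_P(1))\sqrt{\log k}$ (Rider & Sinclair, 2014). So with probability tending to $1$, the eigenvalues of maximal modulus are not real. ∎

### 5.2. Initialization

Rescaling $W$ rescales every eigenvalue. The variance $2/n$, which was chosen to preserve the norm of an independent input, is therefore also the scale at which the whole rectified spectrum tends to $1$.

The fluctuation in Theorem 3(b) limits how long norms are preserved. Along an eigenvector, the norm after $j$ tied layers is $\lambda^j$. If $r>4$, $\kappa$ is fixed and $j\sim\tau\sqrt n$, its logarithm converges to $\mathcal N(0,\tau^2(2\kappa-1)/4)$. Fluctuations of order one thus appear at depth $\sqrt n$, compared with depth $n$ for independent layers (Hanin & Nica, 2020).

## 6. Conclusion

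A wide ReLU layer with rotationally-invariant weights has asymptotically one eigenvalue and one eigenvector. The location of the eigenvalue depends on the weight distribution only through its variance, and the fluctuation only through its kurtosis. Iterating the layer brings an input close to the eigenvector, although for Gaussian weights the iteration typically does not converge.

Several questions remain. We do not claim that the exponent $\beta$ is optimal. We have proved tightness of $N$ and failure of convergence only for Gaussian weights, and we have not shown that the iterates stay near the eigenvectors beyond depth $n^\beta$. Leaky ReLUs and IID weights that are not rotationally invariant are also left open.

## A. Proof of Proposition 1

A vector $b$ is *cyclic* for a $k\times k$ matrix $A$ if $b,Ab,\dots,A^{k-1}b$ are linearly independent.

**Lemma 10.** *Let $I\ne\emptyset$, and let $b$ be a nonzero vector, indexed by $I$, of polynomials in the entries of $W$. For Lebesgue-almost every $W$, the spectrum of $W_I$ is simple and $b$ is cyclic for both $W_I$ and $W_I^T$.*

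*Proof.* Put $k=|I|$. The characteristic polynomial of $W_I$ is monic in its variable $t$. On companion matrices it specializes to $t^k-a$, which is irreducible in $\mathbb R[a,t]$. By Gauss's lemma, it is irreducible over the field of rational functions of $W$. Its discriminant is therefore a nonzero polynomial, and every nonzero vector over that field is cyclic for $W_I$ and $W_I^T$. The determinants that express cyclicity are thus nonzero polynomials, and they vanish only on a null set. ∎

A cyclic vector of $W_I^T$ is not orthogonal to any eigenvector of $W_I$. Apply this to the coordinate vectors and to the vectors $(W_{ij})_{j\in I}$ for $i\notin I$. Almost surely, every eigenvector $v$ of $W_I$, extended by zeros, has $v_i\ne0$ on $I$ and $(Wv)_i\ne0$ off $I$.

Fix such a $W$, a set $I$, and a real eigenvalue $\lambda$ of $W_I$ with unit eigenvector $v$. An eigenpair of the layer $SWS$ with value $\lambda$ and support $I$ must have $h=\pm Sv$. Condition (1) then reads
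$$\pm S_iv_i>0\quad(i\in I),\qquad\pm S_i(Wv)_i<0\quad(i\notin I).$$
Exactly two of the $2^n$ matrices $S$ satisfy this for some choice of the sign. Conjugation by $S$ preserves $\operatorname{spec}W_I$. Averaging over $S$ and summing over $I$ and $\lambda$ proves the identity. Finally, $\mathbb E[N]\le2\,\mathbb E|I|=n$. ∎

## B. Proof of Proposition 4

We first bound the eigenvalues from above. Expand $\det(1-tW_I)$ in monomials of the entries of $W$. The monomials are orthogonal by sign symmetry. There are at most $n^k$ of degree $k$, and each has second moment $(2/n)^k$ because its factors lie in different rows. Hence
$$\mathbb E|\det(1-tW_I)|^2\le(1-2|t|^2)^{-1}\qquad\text{for complex }t\text{ with }2|t|^2<1.$$
Apply Jensen's formula on the circle $|t|=e/L$. The expected number of eigenvalues of $W_I$ with modulus above $L$ is at most $-\frac12\log(1-2e^2/L^2)$. By Proposition 1, we can choose $L$ so that, with probability at least $1-\delta/2$, every eigenpair has $\lambda\le L$.

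Next let $U$ be the set of unit vectors with $\|h\|_1\le\varepsilon\sqrt n$, and suppose it is nonempty. Hölder's inequality and Hypothesis 2 give $\inf_n\mathbb ER_1>0$. So there is a constant $a>0$ such that $\mathbb E\|\sigma(Wh)\|_1\ge2a\sqrt n$ for every fixed unit vector $h$. Symmetrization and the contraction inequality give
$$\mathbb E\sup_{h\in U}\Big|\|\sigma(Wh)\|_1-\mathbb E\|\sigma(Wh)\|_1\Big|\le4\,\mathbb E\sup_{h\in U}\Big|\sum_iw_i\cdot h\Big|\le4\sqrt2\;\mathbb E\sup_{h\in U}|G_1\cdot h|,$$
where $G_1$ is a row of $G$. The last step uses that $\sum_iw_i$ is rotationally invariant with mean square norm $2n$.

Split $G_1$ according to whether its coordinates exceed $\varepsilon^{-1/2}$ in absolute value. The small coordinates contribute at most $\sqrt{\varepsilon n}$ to the supremum. Since $\mathbb EG_{11}^4\le3$, the large ones contribute at most $\sqrt{3\varepsilon n}$ in expectation. For small enough $\varepsilon$, Markov's inequality therefore gives $\|\sigma(Wh)\|_1\ge a\sqrt n$ on all of $U$, with probability at least $1-\delta/2$.

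On both events, an eigenvector in $U$ satisfies $L\|h\|_1\ge\|\sigma(Wh)\|_1\ge a\sqrt n$. Since $h\cdot u_0=\|h\|_1/\sqrt n$, we may take $c_0=\min(\varepsilon,a/L)$. ∎

## C. Proof of Proposition 5

**Conditioning on an eigenvector.** Fix a support $I$, and write $W=(Wh)h^T+\widetilde W$ with $\widetilde Wh=0$. On the block $I$, use the change of variables $W_I=\lambda hh^T+\widetilde W_I$, as in Edelman et al. (1994). Differentiating gives
$$(dW_I)h=h\,d\lambda+(\lambda-\widetilde W_I)\,dh.$$
The restriction of $dW_I$ to $h^\perp$ is that of $d\widetilde W_I$, plus terms in $dh$. The differential is thus block triangular, and the Jacobian is $|\mathcal J|$, where $\mathcal J$ is the determinant of the compression of $\lambda-\widetilde W_I$ to $\mathbb R^I\cap h^\perp$.

By the area formula, an expected sum over eigenpairs with support $I$ is an integral over $h$, $\lambda$, $(Wh)_{I^c}\le0$ and $\widetilde W$, with weight $|\mathcal J|$ times the PDF of $W$. That PDF depends only on $R$.

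Now fix $(h,z,R)$, which also fixes $\lambda$. The remaining variables are the directions of the rows of $\widetilde G=G-zh^T$. Let $E$ denote expectation when these directions are independent and uniform in $h^\perp$. It suffices to prove
$$E\big[|\mathcal J|\,\mathbf 1_{\{\Xi\in B\}}\big]\le\sqrt{C_0^d\,\varepsilon}\;E|\mathcal J|. \tag{7}$$
Indeed, integrating (7) and summing over $I$ bounds the expected number of offending eigenpairs by $\sqrt{C_0^d\varepsilon}\,\mathbb E[N]$, and $\mathbb E[N]\le n$.

**Revealing one product at a time.** Let $\mathcal F_k$ be generated by $Gv_1,\dots,Gv_k$. Since $z$ is known, $v_k$ is $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, the unrevealed parts of the rows are independent and uniform on spheres in a space of dimension $m=n-k\ge n/2$. Their radii $\rho_i$ are determined by $z$ and the revealed products. The conditional law of $Gv_k$ therefore does not depend on which direction $v_k$ was chosen. It follows that $\Xi$ has law $P_z$ under $E$.

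Put $M_k=E[\,|\mathcal J|\mid\mathcal F_k]$, and condition on $\mathcal F_{k-1}$. The unrevealed part of row $i$ is
$$\rho_i(\tau_iv_k+b_i\omega_i),\qquad b_i=\sqrt{1-\tau_i^2}.$$
Here the $\tau_i$ are IID copies of a coordinate of a uniform unit vector in $\mathbb R^m$. The $\omega_i$ are independent uniform unit vectors orthogonal to $h,v_1,\dots,v_k$. Regard $\mathcal J$ as a function of $(\tau,b,\omega)$, with $b$ a free variable.

As a function of one $\omega_i$, the determinant has the form $A+b_iX$ with $X$ symmetric. Thus $E|A+b_iX|=E\max(|A|,b_i|X|)$, which lies between $b_iE|A+X|$ and $E|A+X|$. Applying this to each row gives
$$\Big(\prod_i\sqrt{1-\tau_i^2}\Big)\,E_\omega|\mathcal J(\tau,1,\omega)|\le M_k\le E_\omega|\mathcal J(\tau,1,\omega)|.$$
Changing $\tau$ is a rank-one perturbation with fixed right factor $v_k$. Hence $\mathcal J(\tau,1,\omega)=A(\omega)+\ell(\omega)\cdot\tau$. The upper bound and Minkowski's inequality give
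$$E[M_k^2\mid\mathcal F_{k-1}]^{1/2}\le E_\omega\big(A^2+\|\ell\|^2/m\big)^{1/2}.$$

In the lower bound, the product has mean at least $(1-1/m)^n\ge1/16$. Reweighting by it leaves the $\tau_i$ IID, now distributed as a coordinate of a uniform unit vector in $\mathbb R^{m+1}$. They are symmetric with kurtosis at most $3$. So the fourth moment of $A+\ell\cdot\tau$ is at most three times its squared second moment. By Hölder's inequality, its $L^1$ norm is at least $1/\sqrt3$ times its $L^2$ norm. Therefore
$$M_{k-1}\ge\frac1{16\sqrt3}\,E_\omega\big(A^2+\|\ell\|^2/(m+1)\big)^{1/2}.$$

The last two displays give $E[M_k^2\mid\mathcal F_{k-1}]\le C_0M_{k-1}^2$, and so $E[M_d^2]\le C_0^dM_0^2$. The left side of (7) equals $E[M_d\mathbf 1_{\{\Xi\in B\}}]$, and the Cauchy–Schwarz inequality completes the proof. ∎

## D. Proof of Proposition 6

Let $g$ be a standard Gaussian variable, with distribution function $\Phi$.

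**Standard estimates.** We use three known facts.

**(F1)** Let $f_1,\dots,f_n$ be independent continuous random functions on a subset of $\mathbb R^k$ of diameter at most $4$. Suppose their sub-exponential norms satisfy $\|f_i(t)\|_{\psi_1}\le A$ and $\|f_i(t)-f_i(t')\|_{\psi_1}\le A\|t-t'\|$. For $\alpha\in\mathbb R^n$ and $\ell\ge k$, with probability at least $1-e^{-\ell}$,
$$\sup_t\Big|\sum_i\alpha_i\big(f_i(t)-\mathbb Ef_i(t)\big)\Big|\le CA\big(\sqrt\ell\,\|\alpha\|+\ell\|\alpha\|_\infty\big).$$
If the assumptions hold in the sub-Gaussian norm, the last term can be omitted. This is Bernstein's inequality combined with chaining (Dirksen, 2015, Theorems 3.2 and 3.5).

**(F2)** The bound $C\sqrt\ell\,\|\alpha\|$ also holds when the $f_i$ indicate that independent random points of $\mathbb R^k$ lie in a half-space, and the supremum is over all half-spaces. This is the VC bound (Vershynin, 2018, Section 8.3), with entropy measured using the weights $\alpha_i^2/\|\alpha\|^2$, combined with the bounded differences inequality.

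**(F3)** A uniform point on the sphere of radius $\sqrt m$ in $\mathbb R^m$ is sub-Gaussian with an absolute constant. Each coordinate is within total variation distance $C/m$ of $g$ (Diaconis & Freedman, 1987).

By (F3), under $P_z$ and for a unit vector $a$, the variable $(\Xi a)_i$ is within total variation distance $C(1+z_i^2)/n$ of $g$. If $|f(t)|\le1+t^2$, the Cauchy–Schwarz inequality shows that replacing this variable by $g$ changes the mean of $f$ by at most $C(1+|z_i|)/\sqrt n$.

**Estimates that do not involve $h$.** Put $p_i=R_i^2/(2n\Sigma)$ and $\langle y,y'\rangle_p=\sum_ip_iy_iy_i'$. Then
$$\sigma(Wu)\cdot\sigma(Wv)=2\Sigma\,\langle\sigma(Gu),\sigma(Gv)\rangle_p.$$
Since $\sum_iR_i^r=O_P(n)$, we have $\|p\|_\infty=O_P(\eta^2)$. We also have $\|p\|^2=O_P(\eta^4)$ if $r\le4$, and $\|p\|^2=O_P(1/n)$ if $r\ge4$. As $\beta\le1/3$, there is $K$ such that for large $n$, with probability at least $1-\delta/2$,
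$$\tfrac12\le\Sigma\le2,\qquad\|p\|_\infty\le K\eta^2,\qquad\|p\|^2\le K\eta^3.$$
Call such $R$ *good*. From now on, constants may depend on $K$ and $c_0$.

Let $b_1,\dots,b_k$ be the Gram–Schmidt basis of any adaptive sequence. By the revealing argument of Appendix C, given $R$ the matrix $(Gb_1,\dots,Gb_k)$ has the law of $k$ columns of $G$. For fixed $k$, (F1) and (2) therefore give
$$\sigma(Wu)\cdot\sigma(Wv)=\cos\Psi(\angle(u,v))+o_P(1),\qquad u_0\cdot\sigma(Wu)=\sqrt n\,\mathbb E\sigma(W_{11})+o_P(1), \tag{8}$$
uniformly over unit vectors $u,v$ in the span.

Now take the sequence spanning $V$, which has length $d=2T+2$. Let $\ell$ be a large constant multiple of $d$, so that $\ell=O(1/\eta)$. Define
$$\|y\|_*^2=\sum_i(p_i+\eta^{-3}p_i^2)\,y_i^2.$$
For good $R$, the weights in this norm have sum $O(1)$ and maximum $O(\eta)$. By (F1)–(F3), with probability tending to $1$, every $y=Gu$ with $u$ a unit vector in $V$ satisfies
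$$\|y\|_*\le C,\qquad\|\sigma(y)\|_p^2=\tfrac12+O(\eta),\qquad\sup_b\Big|\sum_ip_i\mathbf 1_{\{y_i>b\}}-\Phi(-b)\Big|\le C\eta. \tag{9}$$

**Estimates that involve $h$.** Fix a good $R$ and any $z$. For a unit vector $a\in\mathbb R^d$ and $t\in[c_0,n^2]$, put
$$\xi=\Xi a,\qquad\zeta=tz,\qquad\Delta=\sigma(\zeta+\xi)-\sigma(\zeta).$$
Then $|\Delta_i|\le|\xi_i|$, and $\Delta_i$ is $1$-Lipschitz in $\xi_i$. Its derivative with respect to $\log t$ is $\zeta_i(\mathbf 1_{\{\zeta_i+\xi_i>0\}}-\mathbf 1_{\{\zeta_i>0\}})$, whose absolute value is at most $|\xi_i|$.

Split the range of $\log t$ into $O(\log n)$ unit intervals. On each, (F1) applies in the parameter $(a,\log t)$, with constants independent of $z$. We use it for $\Delta_i^2$ with weights $p_i$, and in its sub-Gaussian form for $\Delta_i$ with weights $p_i\sigma(z_i)$. We also use (F1) for $\|\xi\|_*^2$, and (F2) for the points $(z_i,\Xi_i)$.

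Outside a set of $P_z$-probability $Ce^{-\ell}\log n$, the following then holds for all $a$, $t$ and $b$. We have $\|\xi\|_*\le C$, and each of
$$\|\Delta\|_p^2,\qquad\langle\Delta,\sigma(z)\rangle_p,\qquad\sum_ip_i\mathbf 1_{\{\zeta_i+\xi_i>b\}} \tag{10}$$
is within $C\eta(1+\|z\|_*^2)$ of the mean it would have if the $\xi_i$ were standard Gaussian.

Apply Proposition 5 to these exceptional sets, taking them to be empty when $R$ is not good. If $\ell/d$ is large enough, the resulting bound tends to $0$. We may therefore assume that the estimates hold for every eigenvector.

**One step of the iteration.** Let $u$ and $h$ be as in the statement, and put $c=\cos\theta\ge c_0$. The estimate on $\|\sigma(Wu)\|^2$ in (i) follows from (9).

Suppose first that $s<n^{-2}$. The operator norm of $W$ is at most $2\sqrt n$, so $\|\sigma(Wu)-\sigma(\lambda)h\|\le4n^{-3/2}$. This proves (i) and (ii), and (iii) does not apply.

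Otherwise, write $u=ch+sv$, where $v$ is a unit vector in the span of $v_1,\dots,v_d$. Take $\xi=Gv$ and $t=c/s$. Then
$$y=Gu=cz+s\xi=s(\zeta+\xi),\qquad\sigma(y)=c\,\sigma(z)+s\Delta. \tag{11}$$
The first identity gives $\|z\|_*\le(\|y\|_*+\|\xi\|_*)/c_0\le C$. So all errors in (10) are $O(\eta)$. Comparing the last estimates in (9) and (10) gives
$$\sup_b\Big|\sum_ip_i\Phi(\zeta_i-b)-\Phi(-sb)\Big|\le C\eta. \tag{12}$$

Define $\gamma(\zeta)=|\zeta|\,\mathbb E\sigma(g-|\zeta|)$. This function is even, continuous and nonnegative, and it has Gaussian decay. For real $\zeta$, direct integration gives
$$\mathbb E\big(\sigma(\zeta+g)-\sigma(\zeta)\big)^2=\Phi(\zeta)-\gamma(\zeta),\qquad\sigma(\zeta)\,\mathbb E\big(\sigma(\zeta+g)-\sigma(\zeta)\big)=\gamma(\zeta)\mathbf 1_{\{\zeta>0\}}. \tag{13}$$
Put $\widehat Q=\sum_ip_i\gamma(\zeta_i)\ge0$. Using (10), (13), and (12) at $b=0$, we obtain
$$\|\Delta\|_p^2=\tfrac12-\widehat Q+O(\eta),\qquad\langle\Delta,\sigma(z)\rangle_p=O(s+\eta).$$

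By (11), $\|\sigma(z)\|_p\ge(1-s)/\sqrt2-O(\eta)$. This is bounded below by a positive constant, since $1-s\ge c_0^2/2$. As $\sigma(\lambda)^2=2\Sigma\|\sigma(z)\|_p^2$, we conclude that $\lambda>0$. Taking squared norms in (11) gives $\|\sigma(y)\|_p^2-\|\sigma(z)\|_p^2=O(s^2+s\eta)$, which completes (i).

Because $\lambda>0$, the angle between $F(u)$ and $h$ is the angle between $\sigma(y)$ and $\sigma(z)$ in the inner product $\langle\cdot,\cdot\rangle_p$. Therefore
$$\Big(\frac{s'}s\Big)^2=\frac{\|\Delta\|_p^2-\langle\Delta,\sigma(z)\rangle_p^2/\|\sigma(z)\|_p^2}{\|\sigma(y)\|_p^2}=1-2\widehat Q-Z+O(\eta),\qquad0\le Z\le Cs^2. \tag{14}$$
This proves (ii).

**Identifying $\widehat Q$.** We do not know the distribution of the coordinates of $z$, but (12) determines it after Gaussian smoothing. This is enough. Consider the measures
$$\mu_+=s^{-1}\sum_ip_i\delta_{\zeta_i},\qquad\mu_-=s^{-1}\operatorname{Law}(tg),\qquad\mu=\mu_+-\mu_-.$$
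Since $\mathbb E\Phi(tg-b)=\Phi(-sb)$, inequality (12) gives, for $s\ge M\eta$,
$$\sup_b\Big|\int\Phi(\zeta-b)\,d\mu(\zeta)\Big|\le C/M. \tag{15}$$
The density of $\mu_-$ is at most $1/c_0$. The function $\Phi(\zeta-b)-\Phi(\zeta-b-1)$ is nonnegative, has integral $1$, and exceeds $1/3$ on $[b,b+1]$. By (15), both $\mu_+$ and $\mu_-$ therefore give uniformly bounded mass to unit intervals.

We claim that these two properties force $|\int\gamma\,d\mu|\le\varepsilon/4$ once $M$ is large. If not, there is a sequence of such measures with $M\to\infty$ that violates the bound. Pass to a vague limit $\mu_\infty$. The bound on unit intervals implies that $\mu_\infty$ is a tempered distribution, and that integrals of continuous functions with Gaussian decay converge. Taking differences in (15) shows that the convolution of $\mu_\infty$ with the Gaussian PDF vanishes. The Fourier transform of the Gaussian has no zeros, so $\mu_\infty=0$. This contradicts $|\int\gamma\,d\mu_\infty|\ge\varepsilon/4$.

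Finally, average the second identity in (13) over $\zeta\sim\mathcal N(0,t^2)$ and use (2). This gives
$$\tfrac12\,\mathbb E\gamma(tg)=\frac{c\cos\Psi(\theta)-c^2}{2s^2},$$
so $\mathbb E\gamma(tg)=Q(\theta)$. Hence $|\widehat Q-Q(\theta)|\le\varepsilon s/4$. Enlarge $M$ so that the $O(\eta)$ term in (14) is at most $\varepsilon s/2$ in absolute value. This proves (iii). ∎

## E. Proof of Theorem 3(b)

Since $r>4$, we have $\eta^2\log n=o(n^{-1/2})$ and $\|p\|=O_P(n^{-1/2})$. Put
$$Y(u)=\|\sigma(Gu)\|_p^2-\tfrac12\|u\|^2,$$
so that $\|\sigma(Wu)\|^2=\Sigma(1+2Y(u))$ for unit $u$. The derivative of $Y$ in direction $v$ is $2\langle\sigma(Gu),Gv\rangle_p-u\cdot v$, which has mean $0$ for fixed $u,v$. Let $L_k$ be the Lipschitz constant of $Y$ on the unit ball of the span of $u_0,\dots,u_k$. By (F1),
$$\mathbb E[L_k\mid R]\le C\big(\sqrt k\,\|p\|+k\|p\|_\infty\big).$$

**Reduction to a fixed depth.** Fix $J$, and let $k_*$ be the largest number of the form $2^lJ$ that is at most $T$. On the events used for (4), Proposition 6(i) gives $\lambda^2=\|\sigma(Wu_{k_*})\|^2+O(\eta^2)$ for every eigenvalue. Since $\mathcal E$ is nonempty, (4) also gives $\|u_{2k}-u_k\|\le2C_1/k$. Hence
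$$|Y(u_{k_*})-Y(u_J)|\le\sum_{k=J,2J,\dots,k_*/2}\frac{2C_1L_{2k}}k.$$
The conditional mean of this sum given $R$ is at most $C(\|p\|/\sqrt J+\|p\|_\infty\log n)$, with $C$ independent of $J$. As $\delta$ is arbitrary, for every $\varepsilon>0$,
$$\lim_{J\to\infty}\limsup_{n\to\infty}\mathbb P\Big[\sqrt n\max_{\mathcal E}\big|\lambda^2-\|\sigma(Wu_J)\|^2\big|>\varepsilon\Big]=0. \tag{16}$$

**The limit at a fixed depth.** It suffices to work along subsequences on which $\sqrt n\,\mathbb E\sigma(W_{11})$ converges. Its limit $\rho_0$ lies in $(0,1/\sqrt2]$. By (8), for $j<k\le J$,
$$u_j\cdot u_k\to\rho_j:=\cos\Psi^j(\arccos\rho_0)\quad\text{in probability.}$$
The $\rho_j$ are increasing and lie in $(0,1)$. The limiting Gram matrix is thus the sum of the positive semidefinite matrix $(\rho_{\min(j,k)})$ and the positive diagonal matrix with entries $1-\rho_j$, so it is nonsingular. It follows that the coordinates of $u_J$ in the Gram–Schmidt basis of $u_0,\dots,u_J$ converge in probability to a deterministic unit vector.

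Let $\bar u$ have exactly these limiting coordinates in that basis. Then
$$|Y(u_J)-Y(\bar u)|\le L_J\|u_J-\bar u\|=o_P(n^{-1/2}).$$
By the observation preceding (8), $W\bar u$ has the law of a column of $W$. So $\|\sigma(W\bar u)\|^2$ is an average of $n$ independent copies of $n\,\sigma(W_{11})^2$. These have mean $1$, variance $2\kappa-1\ge1$, and bounded moments of order $r/2>2$. Lyapunov's theorem and (16) give
$$\sqrt{\frac n{2\kappa-1}}\,(\lambda^2-1)\xrightarrow{D}\mathcal N(0,1).$$
Since $\lambda\to1$ in probability, (b) follows. ∎
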